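# A sharp sampling threshold for efficient estimation in a linear model with unknown jumps bounded away from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Brownian motion with drift plus a compound Poisson process, observed $n$ times with step $\Delta_n\le1$, where $n\Delta_n\to\infty$. For jumps equal to one, Kohatsu-Higa, Nualart and Tran proved local asymptotic normality (LAN) for the drift, the diffusion coefficient and the intensity, however slowly $\Delta_n$ tends to zero. We determine when their efficiency bound can be attained if the jump law is unknown, has a bounded first moment and gives no mass to $(-1,1)$. Let $\bar\sigma$ be the largest admissible diffusion coefficient and $\tau_n=\bar\sigma^2\Delta_n\log n$. If $\limsup\tau_n<\pi^2/4$, we construct estimators that attain the bound. This constant cannot be increased. If $\liminf\tau_n>0$, the minimax risk for the drift between jumps, the diffusion coefficient and the intensity is $n^{-\gamma(\tau_n)}$ up to powers of $\log n$. The exponent $\gamma(\tau)$ is given by the semicircle law and is smaller than $1/2$ exactly when $\tau>\pi^2/4$.

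**Résumé. Un seuil d'échantillonnage exact pour l'estimation efficace dans un modèle linéaire à sauts inconnus.** On observe $n$ fois, avec un pas $\Delta_n\le1$ tel que $n\Delta_n\to\infty$, un mouvement brownien avec dérive perturbé par un processus de Poisson composé. La loi des sauts est inconnue, de premier moment borné, et ne charge pas $]-1,1[$. Posons $\tau_n=\bar\sigma^2\Delta_n\log n$, où $\bar\sigma$ est le plus grand coefficient de diffusion admissible. La borne d'efficacité du modèle à sauts unitaires est atteinte si $\limsup\tau_n<\pi^2/4$. Si $\liminf\tau_n>\pi^2/4$, la vitesse minimax est polynomialement plus lente, et nous la déterminons à des facteurs logarithmiques près.

## 1. Introduction and main results

Let $B$ be a standard Brownian motion, $N$ a Poisson process with intensity $\lambda$, and $(\zeta_i)_{i\ge1}$ an i.i.d. sequence with law $F$, the three being independent. We study the process
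$$X_t=x+bt+\sigma B_t+\sum_{i=1}^{N_t}\zeta_i. \tag{1}$$
The parameter $\vartheta=(b,\sigma,\lambda)$ belongs to $\mathcal P=\Theta\times\Sigma\times\Lambda$, where the factors are compact intervals of $\mathbb R$, $(0,\infty)$ and $(0,\infty)$ with non-empty interiors. We write $\bar\sigma=\max\Sigma$. The data are $X^n=(X_{k\Delta_n})_{0\le k\le n}$, and throughout we assume that
$$\Delta_n\le1,\qquad n\Delta_n\to\infty. \tag{2}$$

Kohatsu-Higa, Nualart and Tran [5] treat the case $F=\delta_1$, with parameters $(\theta,\sigma,\lambda)$, where $\theta=b+\lambda$. They prove the LAN property with rates $(\sqrt{n\Delta_n},\sqrt n,\sqrt{n\Delta_n})$ whenever $\Delta_n\to0$, at any speed. In the coordinates $(b,\sigma,\lambda)$, their Fisher information is
$$\Gamma(\vartheta)=\operatorname{diag}\left(\sigma^{-2},\,2\sigma^{-2},\,\lambda^{-1}\right).$$
Their key estimate, [5, Lemma 2.4], says that a unit jump is very unlikely to be confused with a Brownian increment. One may therefore ask whether it suffices to know that the jumps have size *at least* one. Fix $M>1$ and set
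$$\mathcal F=\Big\{F:\ F((-1,1))=0,\ \int|z|\,F(dz)\le M\Big\},\qquad \tau_n=\bar\sigma^2\Delta_n\log n .$$

Our aim is to show that the answer changes at $\tau_n=\pi^2/4$. Below this value, not knowing $F$ costs nothing.

**Theorem 1.1.** *Assume (2) and $\limsup\tau_n<\pi^2/4$. There are estimators $(\tilde b,\tilde\sigma,\tilde\lambda)$, depending only on $X^n$, $\Delta_n$ and $\bar\sigma$, with the following property. For every sequence $\vartheta_n=(b_n,\sigma_n,\lambda_n)\to\vartheta$ in $\mathcal P$ and every sequence $F_n\in\mathcal F$, under $(\vartheta_n,F_n)$,*
$$\Big(\sqrt{n\Delta_n}\,(\tilde b-b_n),\ \sqrt n\,(\tilde\sigma-\sigma_n),\ \sqrt{n\Delta_n}\,(\tilde\lambda-\lambda_n)\Big)\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,\Gamma(\vartheta)^{-1}\big).$$

To describe what happens above it, define for $a\in\{b,\sigma,\lambda\}$ and a class $\mathcal G$ of jump laws
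$$\mathcal R_n(a,\mathcal G)=\inf_{\tilde a}\ \sup_{\vartheta\in\mathcal P,\,F\in\mathcal G}\mathrm E^{\vartheta,F}|\tilde a-a|,$$
where $\tilde a$ runs over all estimators based on $X^n$. Set
$$g(\kappa)=\frac2\pi\int_0^\kappa\sqrt{1-t^2}\,dt=\frac{\arcsin\kappa+\kappa\sqrt{1-\kappa^2}}{\pi},\qquad \gamma(\tau)=g\Big(1\wedge\frac{\pi}{2\sqrt\tau}\Big).$$
Thus $\gamma(\tau)=1/2$ for $\tau\le\pi^2/4$, and $\gamma$ then decreases strictly to $0$.

**Theorem 1.2.** *Assume (2) and $\liminf\tau_n>0$. There is a constant $C$ such that, for $n$ large enough and each $a\in\{b,\sigma,\lambda\}$,*
$$(\log n)^{-C}\,n^{-\gamma(\tau_n)}\le\mathcal R_n(a,\mathcal F)\le(\log n)^{C}\,n^{-\gamma(\tau_n)} .$$
*For any fixed $p\ge1$, the lower bound still holds, with $C$ depending on $p$, if $\mathcal F$ is replaced by*
$$\mathcal F_{n,p}=\Big\{F\in\mathcal F:\ \int(1+|z|)^p\,|F-\delta_1|(dz)\le\frac1{\log n}\Big\}.$$

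Hence, if $\liminf\tau_n>\pi^2/4$, all three rates of [5] are lost by a power of $n$. This already happens in a shrinking neighbourhood of the unit-jump model. For example, $\tau_n=\pi^2$ gives the exponent $\frac16+\frac{\sqrt3}{4\pi}\approx0.304$. The theorem also covers a fixed step $\Delta\le1$, where the rate is $\exp(-\bar\sigma^{-1}\sqrt{\log n/\Delta})$ up to powers of $\log n$.

The laws used in this lower bound have jumps of both signs and unbounded support. The order $1/\log n$ of the critical step does not depend on these features.

**Theorem 1.3.** *Assume (2). Let $\eta>0$ and let $\mathcal F^\eta$ be the set of laws on $[1,1+\eta]$. There are constants $\tau_0>1$ and $C$ such that, for $n$ large enough with $\tau_n\ge\tau_0$ and each $a\in\{b,\sigma,\lambda\}$,*
$$\mathcal R_n(a,\mathcal F^\eta)\ge n^{-C/\log\tau_n}.$$

So if $\Delta_n\log n\to\infty$, an arbitrarily small uncertainty about the jump size rules out every polynomial rate. We do not determine the critical constant for $\mathcal F^\eta$, nor whether efficiency over $\mathcal F$ is possible when $\tau_n\to\pi^2/4$. The lower bounds concern the drift $b$ between jumps, and not the mean drift $b+\lambda\mathrm E\zeta_1$.

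The result of [5] was extended in [6] to the drift of ergodic diffusions whose jump structure is known, including Lévy measures supported away from zero. Threshold methods [9, 13] handle unknown jumps when the step is small. Their efficiency for parametric jump densities is proved in [11] under a condition that makes $\Delta_n$ decrease like a power of $n$. On a fixed time interval, Jacod and Reiß [4] found the minimax rate for the volatility when arbitrarily small jumps are allowed. At a fixed step, logarithmic rates under smoothness assumptions are obtained in [3, 10], and related results for Gaussian mixtures are given in [2, 8]. To our knowledge, neither the threshold nor the exponent above was known.

Theorem 1.1 reaches well beyond the range in which every jump can be detected. Suppose that $F=\delta_1$ and that $\vartheta$ is known, and put $\epsilon_n=\mathrm P(\sigma|B_{\Delta_n}|>1/2)$. The smallest probability of misreading the number of jumps in one interval lies between $c\Delta_n\epsilon_n$ and $\epsilon_n$. The lower bound comes from comparing zero jumps with one, and the upper bound from rounding. If $\sigma^2\Delta_n\log n\to\tau>1/8$, every rule therefore misreads at least $n^{1-1/(8\tau)+o(1)}$ intervals on average.

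Our estimators are weighted integrals of the logarithm of the empirical characteristic function, as in [1, 3]. Our lower bounds use two Lévy exponents that nearly agree at low frequencies, as in [4, 10]. The new step is to solve explicitly the extremal problem created by the gap $(-1,1)$. Its solution is a single holomorphic function, which yields both the optimal weight and the least favourable jumps. This construction is in the spirit of weighted potential theory [12]. The passage from a potential to an entire function in Lemma 2.2 is the classical discretization used for Beurling–Malliavin multipliers [7, Chapter X]. Theorem 1.3 uses the standard moment-matching method; see for instance [14].

## 2. Preliminaries

This section collects the tools used in the three proofs. We write $\hat f(u)=\int e^{iux}f(x)\,dx$, and likewise for measures, and we denote by $G_v$ the $\mathcal N(0,v)$ density. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $\vartheta$ or $F$, and $n$ is always taken large enough. We abbreviate
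$$\Delta=\Delta_n,\qquad L=\log n,\qquad A=\frac1{\bar\sigma\sqrt\Delta},\qquad\gamma=\gamma(\tau_n)=g\Big(1\wedge\frac{\pi A}{2\sqrt L}\Big).$$
Note that $A\ge1/\bar\sigma$ and $\tau_n=L/A^2$.

The variables $Y_k=A(X_{k\Delta}-X_{(k-1)\Delta})$ are i.i.d. with characteristic function $\phi=e^\psi$, where
$$\psi(u)=-\mu+i\beta u-\tfrac12s^2u^2+\hat\nu(u),\qquad \mu=\lambda\Delta,\quad\beta=\frac{b\sqrt\Delta}{\bar\sigma},\quad s=\frac\sigma{\bar\sigma}\le1. \tag{3}$$
Here $\nu$ is $\mu$ times the law of $A\zeta_1$, so that $\nu((-A,A))=0$.

We begin with the extremal function. Fix $\kappa\in(0,1]$ and put $\omega=\sqrt{1-\kappa^2}$. On $\mathbb C\setminus\{t\in\mathbb R:|t|\ge\omega\}$, let $r(z)=\sqrt{\omega^2-z^2}$ be the root with positive real part, and define
$$W(z)=\frac1\pi\Big((1-z^2)\arctan\frac{\kappa}{r(z)}+\kappa\, r(z)\Big),\qquad V=\operatorname{Re}W,$$
with the principal branch of $\arctan$. The function $W$ is holomorphic and even, and $W(\bar z)=\overline{W(z)}$. Set $Q(t)=\frac12(1-t^2)_+$.

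**Lemma 2.1.**

*(i) $W$ extends continuously to the real axis from each side, and $V$ extends continuously to $\mathbb C$. For real $t$ and $0<y\le1$ we have $V(t+iy)\le V(t)+C\sqrt y$, with an absolute constant $C$. The function $W(z)\pm\frac{2i\kappa}\pi z$ is bounded on $\{\pm\operatorname{Im}z>0\}$.*

*(ii) $V(0)=g(\kappa)$, and $V\le Q\wedge g(\kappa)$ on $\mathbb R$. Moreover $V(t)=Q(t)$ for real $|t|\ge\omega$.*

*(iii) There is a function $\rho\ge0$ on $(0,\infty)$, bounded near $0$, with a finite positive limit at infinity and with $\int_0^\infty t^{-2}\rho(t)\,dt\le\frac12$, such that*
$$V(z)=g(\kappa)+\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,\rho(t)\,dt .$$

*Proof.* Since $1-z^2=r^2+\kappa^2$ and $r'=-z/r$, we have
$$W'(z)=-\frac{2z}\pi\arctan\frac\kappa r .$$
The arctangent has real part in $(0,\frac\pi2)$ and imaginary part $\frac12\log\big|\frac{r-i\kappa}{r+i\kappa}\big|$.

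For $|z|\le2$, the two numbers $|r\pm i\kappa|$ are at most $4$ and their product is $|1-z^2|$. For $|z|\ge2$, we have $|\kappa/r|\le2/(\sqrt3|z|)$. Hence
$$|W'(z)|\le C\big(1+\log^+|1-z^2|^{-1}\big),\qquad |1-z^2|\ge|\operatorname{Im}z|\vee|1-(\operatorname{Re}z)^2|. \tag{4}$$
This gives the continuous extensions and the inequality in (i). At infinity, $W=\frac{2\kappa}\pi r+O(1/|z|)$ and $r=\mp iz+O(1/|z|)$ on $\{\pm\operatorname{Im}z>0\}$. This completes (i).

Let $t>\omega$, $t\ne1$, and $v=\sqrt{t^2-\omega^2}$. Then $r(t+i0)=-iv$, and the arctangent has the boundary value
$$\frac\pi2\mathbf 1_{\{t<1\}}+\frac i2\log\Big|\frac{v+\kappa}{v-\kappa}\Big| .$$
Therefore $V(t)=Q(t)$. On $[0,\omega)$ we have $-t\le V'(t)\le0$, so $V$ is non-increasing and $V-Q$ is non-decreasing there. Direct evaluation gives $V(0)=g(\kappa)$, and (ii) follows.

The same boundary value shows that $\partial_yV(t+i0)=\pi\rho(t)$ for almost every $t>0$, where
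$$\rho(t)=\mathbf 1_{\{t>\omega\}}\frac t{\pi^2}\log\Big|\frac{v+\kappa}{v-\kappa}\Big| .$$
This function is bounded near $0$ and tends to $2\kappa/\pi^2$ at infinity. Since $dt/t\le dv/v$,
$$\int_0^\infty\frac{\rho(t)}{t^2}\,dt\le\frac1{\pi^2}\int_0^\infty\log\Big|\frac{v+\kappa}{v-\kappa}\Big|\frac{dv}v=\frac12 .$$

By (4) and Green's formula, the distributional Laplacian of $V$ is the measure $2\pi\rho(|t|)\,dt$ on the real axis. The integral in (iii) has the same Laplacian and is at most $C(1+|z|)$, while $V$ is bounded below by (i). Their difference is thus an even harmonic function on $\mathbb C$, bounded below by $-C(1+|z|)$. Such a function is affine, hence constant, and its value is $V(0)$. $\square$

The next lemma provides the weight for our estimators.

**Lemma 2.2.** *Let $\kappa\in(0,1]$ and $\ell\ge1$. There is an even entire function $K$, non-negative on $\mathbb R$, whose distributional Fourier transform is supported in $[-\frac2\pi\kappa\sqrt\ell,\frac2\pi\kappa\sqrt\ell]$, and which satisfies, for real $u$,*
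$$|K(u)-1|\le e^{u^2/2}-1,\qquad K(u)\le C(1+\ell^3u^2)\,e^{-\ell g(\kappa)+(\ell-u^2)_+/2}, \tag{5}$$
*with an absolute constant $C$.*

*Proof.* Put $\Xi(t)=\int_0^t\rho$ and $t_0=0$, and define $t_j$ for $j\ge1$ by $\ell\,\Xi(t_j)=2j$. Set
$$K(u)=\prod_{j\ge1}\Big(1-\frac{u^2}{\ell t_j^2}\Big)^2 .$$
Since $2/(\ell t_j^2)\le\int_{t_{j-1}}^{t_j}t^{-2}\rho(t)\,dt$, we have $\sum_j2/(\ell t_j^2)\le\frac12$. So the product converges, and the first bound holds.

Fix $z$ with $y=\operatorname{Im}z\neq0$, and let $f(t)=\log|1-z^2/t^2|$ for $t>0$. As $e^{2f}$ is a convex quadratic function of $t^{-2}$, the function $f$ first decreases and then, possibly, increases to its limit $0$. Both factors $|1\pm z/t|$ are at least $|y|/|z|$, and one of them is at least $1$. Hence
$$\int_0^\infty (f')_+=-\inf f\le\log\frac{|z|}{|y|}.$$

Let $\chi=\ell\,\Xi-2\lfloor\ell\,\Xi/2\rfloor$, which takes values in $[0,2)$. Lemma 2.1(iii) and an integration by parts give
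$$\log|K(\sqrt\ell z)|-\ell\big(V(z)-g(\kappa)\big)=-\int_0^\infty f\,d\chi=\int_0^\infty\chi f'\le2\log\frac{|z|}{|y|}. \tag{6}$$

The zeros of $K$ are real, so $|K|$ increases with the distance to the real axis along each vertical line. Applying (6) at $z=u/\sqrt\ell+i\ell^{-2}$ and using Lemma 2.1(i) and (ii), we obtain the second bound in (5). The same monotonicity, (6) and Lemma 2.1(i) give
$$|K(u)|\le C_{\kappa,\ell}(1+|u|^2)\exp\big(\tfrac2\pi\kappa\sqrt\ell\,|\operatorname{Im}u|\big),\qquad u\in\mathbb C.$$
The assertion on the support follows from the Paley–Wiener–Schwartz theorem. $\square$

The dual construction produces jumps outside $(-A,A)$ that cancel a change of all three parameters. Such a change is represented by the polynomial
$$\Pi(u)=-1+iu+\tfrac12u^2 .$$

**Lemma 2.3.** *There is a real function $f\in L^2(\mathbb R)$, vanishing on $(-A,A)$, such that*
$$\|f\|_2\le L^C,\qquad\int e^{-u^2}\big|\hat f(u)+n^{-\gamma}\Pi(u)\big|^2du\le\frac{L^C}n .$$

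*Proof.* If $\gamma=\frac12$, take $f=0$. Otherwise let $\kappa=\pi A/(2\sqrt L)<1$, and set
$$I=(-\omega\sqrt L,\omega\sqrt L),\qquad\Phi(u)=\exp\big(-LW(u/\sqrt L)\big).$$
Denote by $\Phi_\pm$ the boundary values of $\Phi$ from the upper and lower half-planes. They coincide on $I$. By Lemma 2.1(ii),
$$|\Phi_\pm|\ge n^{-\gamma}\ \text{ on }\mathbb R,\qquad |\Phi_\pm(u)|=e^{-(L-u^2)_+/2}\ \text{ on }\mathbb R\setminus I. \tag{7}$$

The function $\varphi=n^{-\gamma}\Pi\,\mathbf 1_I/\Phi$ therefore satisfies $\|\varphi\|_2\le L^C$. Decompose it orthogonally as $\varphi_++\varphi_-$, where $\varphi_\pm$ belong to the Hardy spaces $H^2$ of the upper and lower half-planes.

By Lemma 2.1(i), $e^{\mp iAu}\Phi(u)$ is bounded on $\{\pm\operatorname{Im}u>0\}$. By the Paley–Wiener theorem, $\Phi_+\varphi_+$ and $\Phi_-\varphi_-$ are then Fourier transforms of $L^2$ functions supported in $[A,\infty)$ and $(-\infty,-A]$, respectively. Define $f$ by
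$$\hat f=-(\Phi_+\varphi_++\Phi_-\varphi_-).$$

On $I$ we have $\hat f=-\Phi\varphi=-n^{-\gamma}\Pi$. Outside $I$, (7) gives $|\hat f|\le|\varphi_+|+|\varphi_-|$ and
$$e^{-u^2}\big|\hat f+n^{-\gamma}\Pi\big|^2\le e^{-(u^2\vee L)}\big(|\varphi_+|+|\varphi_-|+|\Pi|\big)^2 .$$
Both bounds follow by integration. Since $\Pi(-u)=\overline{\Pi(u)}$, they are preserved when $f$ is replaced by its real part. $\square$

We end with two statistical estimates. The first compares two models along the segment that joins their exponents.

**Lemma 2.4.** *Let $\psi_0,\psi_1$ be exponents of the form (3), with $s_i^2\ge v>0$ and $\nu_i\ge\nu_*$ for some finite positive measure $\nu_*$, possibly zero. Define a probability density $q$ and a real function $d$ by*
$$\hat q(u)=\exp\Big(-\tfrac12vu^2+\int(e^{iux}-1)\,\nu_*(dx)\Big),\qquad\hat d=(\psi_1-\psi_0)\,\hat q .$$
*Suppose that $n\int d^2/q\le1$. If a parameter takes the values $a_0,a_1$ in the two models, then every estimator based on $Y_1,\dots,Y_n$ satisfies*
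$$\max_{i=0,1}\mathrm E_i|\tilde a-a_i|\ge\tfrac14|a_1-a_0| .$$

*Proof.* For $t\in[0,1]$, the density $p_t$ with exponent $(1-t)\psi_0+t\psi_1$ has the form $q*\pi_t$ for a probability measure $\pi_t$. Fourier inversion gives $\partial_tp_t=d*\pi_t$. By the Cauchy–Schwarz inequality, $(\partial_tp_t)^2/p_t\le(d^2/q)*\pi_t$. Therefore
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\!\!\int\frac{(\partial_tp_t)^2}{p_t}\,dx\,dt\le\frac14\int\frac{d^2}q .$$
The total variation distance between the laws of the two samples is thus at most $\frac12$. The sum of the two risks is at least $|a_1-a_0|$ times one minus this distance. $\square$

Let $\phi_n(u)=n^{-1}\sum_ke^{iuY_k}$ and $e_n=\phi_n/\phi-1$, and set $U=\sqrt{L-4\log L}$.

**Lemma 2.5.** *For $\vartheta\in\mathcal P$ and $F\in\mathcal F$, we have $\mathrm E|e_n(u)|^2\le Ce^{u^2}/n$. Moreover, there is an event $\Omega_n$ with $\mathrm P(\Omega_n^c)\le C/n$ on which*
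$$|e_n(u)|\le CLn^{-1/2}e^{u^2/2}\le\tfrac12\qquad\text{for all }|u|\le U .$$

*Proof.* We have $|\phi(u)|\ge e^{-2\mu-u^2/2}$, which gives the first assertion.

Since $\mathrm E|Y_1|\le|\beta|+1+\mu AM\le C$, the function $\phi_n-\phi$ is $(n+C)$-Lipschitz outside an event of probability $C/n$. By Hoeffding's inequality, $\mathrm P(|\phi_n(u)-\phi(u)|>Ln^{-1/2})\le4e^{-L^2/4}$ for each $u$. A union bound over a grid of mesh $n^{-2}$ gives $\sup_{|u|\le U}|\phi_n-\phi|\le2Ln^{-1/2}$ with probability at least $1-C/n$. It remains to note that $e^{U^2/2}=n^{1/2}L^{-2}$. $\square$

## 3. Proof of Theorem 1.1

We first define a family of estimators, which will also be used in Section 4. Fix an even Schwartz function $h\ge0$ with $h(0)>0$ and with $\hat h$ supported in $[-1,1]$. Given $\kappa\in(0,1]$, $\ell\ge1$ and $R>0$ such that
$$\tfrac2\pi\kappa\sqrt\ell+R\le A,$$
take $K$ from Lemma 2.2 and set $w(u)=R\,h(Ru)K(u)$. This is a non-negative Schwartz function, and $\hat w$ is supported in $[-A,A]$.

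Let $\mathsf H=(\int u^{i+j}w(u)\,du)_{0\le i,j\le2}$, a positive definite matrix, and put
$$w_j(u)=\sum_{i=0}^2(\mathsf H^{-1})_{ji}\,u^iw(u),\qquad j=0,1,2.$$
Then
$$\int u^iw_j(u)\,du=\delta_{ij}\quad(0\le i\le2),\qquad\hat w_j(x)=0\quad(|x|\ge A). \tag{8}$$
In particular $\int w_j\hat\nu=\int\hat w_j\,d\nu=0$. Hence $\int w_j\psi=c_j$ for every $F\in\mathcal F$, where
$$(c_0,c_1,c_2)=\big(-\mu,\ i\beta,\ -\tfrac12s^2\big).$$

Let $\psi_n$ be the continuous logarithm of $\phi_n$ on $[-U,U]$ with $\psi_n(0)=0$. If $\phi_n$ vanishes somewhere on this interval, set $\psi_n=0$. Define $\tilde c_j=\int_{|u|\le U}w_j\psi_n$ and
$$\tilde b=\frac{\bar\sigma\operatorname{Im}\tilde c_1}{\sqrt\Delta},\qquad\tilde\sigma=\bar\sigma\sqrt{(-2\operatorname{Re}\tilde c_2)_+},\qquad\tilde\lambda=-\frac{\operatorname{Re}\tilde c_0}\Delta .$$
On $\Omega_n$ we have the decomposition
$$\tilde c_j-c_j=\int_{|u|\le U}w_j\log(1+e_n)-\int_{|u|>U}w_j\psi,\qquad\text{where }|\psi(u)|\le C(1+u^2). \tag{9}$$

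Now assume that $\limsup\tau_n<\pi^2/4$, which implies $\Delta\to0$. Choose
$$\kappa=1,\qquad R=\Delta^{-1/5},\qquad\ell=\tfrac{\pi^2}4(A-R)^2 .$$
Since $R=o(A)$, the assumption on $\tau_n$ gives $\ell\ge L$. We also have $\ell\le CR^5$.

Using the first bound in (5) for $|u|\le1$ and the second for $|u|\ge1$, we get
$$K(u)\le C(1+|Ru|)^{15}e^{-(u^2\wedge\ell)/2}.$$
By (5), $K(v/R)\to1$ for each $v$, so dominated convergence gives $R^i\int u^iw\to\int v^ih(v)\,dv$. The limiting moment matrix is positive definite. It follows that, for every $\alpha>0$,
$$|w_j(u)|\le C_\alpha R^{j+1}(1+|Ru|)^{-\alpha}e^{-(u^2\wedge\ell)/2}.$$

Recall that $U^2\le\ell$, $e^{U^2/2}\le\sqrt n$ and $e^{-U^2/2}\le CU^4n^{-1/2}$. Taking $\alpha$ large, we obtain for $0\le p\le3$
$$\int_{|u|\le U}|w_j|\,|u|^pe^{u^2/2}\le CR^{j-p},\qquad\int_{|u|>U}|w_j|(1+u^2)\le\frac C{R^3\sqrt n}, \tag{10}$$
and, splitting the integral at $|u|=1$,
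$$\int_{|u|\le U}|w_j|\,e^{u^2}\le CR^j+CR^{-3}\sqrt n . \tag{11}$$

Set $r_0=\sqrt{\Delta/n}$ and $r_1=r_2=1/\sqrt n$. Since $R^{-3}=o(\sqrt\Delta)$, the last integral in (9) is $o(r_j)$. On $\Omega_n$ we have $|\log(1+e_n)-e_n|\le|e_n|^2$. By Lemma 2.5 and (11),
$$\mathrm E\int_{|u|\le U}|w_j||e_n|^2\le\frac{CR^j}n+\frac C{R^3\sqrt n}=o(r_j),$$
because $n\Delta\to\infty$. Consequently,
$$\tilde c_j-c_j=\frac1n\sum_{k=1}^n\xi_j(Y_k)+o_{\mathrm P}(r_j),\qquad\xi_j(y)=\int_{|u|\le U}w_j(u)\Big(\frac{e^{iuy}}{\phi(u)}-1\Big)du . \tag{12}$$

Write $Y_1=\beta+sZ+S$, where $Z=B_\Delta/\sqrt\Delta$ and $S=A\sum_{i\le N_\Delta}\zeta_i$. We now show that $\xi_j(Y_1)$ is close to the variable one would use if $B$ and $N$ were observed separately.

**Lemma 3.1.** *Let $\xi_0^*=\mu-N_\Delta$, $\xi_1^*=isZ$ and $\xi_2^*=-\frac12s^2(Z^2-1)$. Uniformly in $\vartheta\in\mathcal P$ and $F\in\mathcal F$,*
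$$\mathrm E|\xi_j(Y_1)-\xi_j^*|^2=o(nr_j^2),\qquad j=0,1,2 .$$

*Proof.* Put $\mathcal E(u)=e^{iusZ+s^2u^2/2}$. Then $e^{iuY_1}/\phi(u)=\mathcal E(u)e^{iuS}e^{\mu-\hat\nu(u)}$, and the last factor is $1+O(\Delta)$. By (10),
$$\xi_j(Y_1)=\int_{|u|\le U}w_j(u)\big(\mathcal E(u)e^{iuS}-1\big)\,du+O(\Delta R^j),\qquad|\xi_j(Y_1)|\le CR^j .$$
Also by (10), restricting the integrals in (8) to $[-U,U]$ changes them by $O(R^{-3})$.

Taylor's formula for $|u|\le1$, and direct bounds for $|u|\ge1$, give
$$|\mathcal E(u)-1|\le C|u|(1+|Z|)e^{u^2/2},$$
$$\big|\mathcal E(u)-1-u\xi_1^*-u^2\xi_2^*\big|\le C|u|^3(1+|Z|^3)e^{u^2/2}.$$

On $\{N_\Delta=0\}$ we have $S=0$. Since $\Delta=R^{-5}$, relations (8) and (10) yield
$$|\xi_j(Y_1)-\xi_j^*|\le CR^{j-3}(1+|Z|^3).$$
This event contributes $O(R^{2j-6})$ to the expectation, which is $o(\Delta)$ for $j=0$ and $o(1)$ for $j=1,2$.

For $j=1,2$, the event $\{N_\Delta\ge1\}$ contributes $O(\Delta R^4)=o(1)$.

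It remains to treat $j=0$ in the presence of jumps. On $\{N_\Delta=1\}$ we have $|S|\ge A$, so $\hat w_0(S)=0$ and $\xi_0(Y_1)=-1+O((1+|Z|)/R)$. This event contributes $O(\Delta R^{-2})$. Finally, $\{N_\Delta\ge2\}$ contributes $O(\Delta^2)$. $\square$

The variables $\xi_j(Y_1)$ and $\xi_j^*$ are centered. By independence of the increments and Lemma 3.1, we may replace each $\xi_j(Y_k)$ in (12) by the corresponding copy of $\xi_j^*$. With $T=n\Delta$, this gives, uniformly in $(\vartheta,F)$,
$$\tilde b=b+\frac{\sigma B_T}T+o_{\mathrm P}(T^{-1/2}),\qquad\tilde\lambda=\frac{N_T}T+o_{\mathrm P}(T^{-1/2}),$$
$$\tilde\sigma^2=\frac{\sigma^2}T\sum_{k=1}^n(B_{k\Delta}-B_{(k-1)\Delta})^2+o_{\mathrm P}(n^{-1/2}).$$
The processes $B$ and $N$ are independent, and $Z$ and $Z^2$ are uncorrelated. The central limit theorem and the delta method complete the proof of Theorem 1.1. $\square$

## 4. Proof of Theorem 1.2

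The assumption $\liminf\tau_n>0$ gives $\Delta\ge c/L$ and $A\le C\sqrt L$.

*Upper bound.* We use the estimators of Section 3 with
$$\ell=L,\qquad R=1/L,\qquad\kappa=1\wedge\frac{\pi(A-R)}{2\sqrt L}.$$
Since $g$ is $\frac2\pi$-Lipschitz, $Lg(\kappa)\ge L\gamma-1$. By (5), $K\ge\frac12$ on $[-\frac12,\frac12]$, so $w\ge cR$ there. The smallest eigenvalue of $\mathsf H$ is therefore at least $cR$, and (5) yields
$$|w_j(u)|\le L^Cn^{-\gamma}(1+u^2)^2\,h(u/L)\,e^{(L-u^2)_+/2}.$$

For $|u|\le U$, Lemma 2.5 gives $|\log(1+e_n(u))|\le CLe^{-(L-u^2)/2}$ on $\Omega_n$. For $|u|>U$, we have $e^{(L-u^2)_+/2}\le L^2$. Inserting these bounds in (9), we obtain on $\Omega_n$
$$|\tilde c_j-c_j|\le L^Cn^{-\gamma}\int(1+u^2)^3h(u/L)\,du\le L^{C'}n^{-\gamma}.$$
As $\Delta\ge c/L$ and $\min\Sigma>0$, a bound of the same form holds for the errors of $\tilde b$, $\tilde\sigma$ and $\tilde\lambda$. After these estimators are projected onto $\Theta$, $\Sigma$ and $\Lambda$, the event $\Omega_n^c$ contributes $O(1/n)$ to the risk. This proves the upper bound.

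*Lower bound.* Fix $p\ge1$. It suffices to treat $\mathcal F_{n,p}$, which is contained in $\mathcal F$. We proceed in three steps.

*Step 1: a finite signed measure.* Take $f$ from Lemma 2.3, and set $f_1(x)=f(x)e^{-x^2/(2L)}$. By the Cauchy–Schwarz inequality,
$$\int e^{|x|/\sqrt L}|f_1(x)|\,dx\le L^C. \tag{13}$$
Let $D=\hat f+n^{-\gamma}\Pi$, and consider the entire function
$$D_1=D*G_{1/L}=\hat f_1+n^{-\gamma}\Big(\Pi+\frac1{2L}\Big).$$

Let $u$ be real and $|y|\le L^{-1/2}$. By (13), $|D_1(u+iy)|\le L^C(1+u^2)$. By the Cauchy–Schwarz inequality and Lemma 2.3, we also have
$$|D_1(u+iy)|^2\le CL\int e^{-t^2}|D(t)|^2dt\int e^{t^2-L(u-t)^2}dt\le\frac{L^C}n\,e^{Lu^2/(L-1)} .$$
Since $A\le C\sqrt L$, the function
$$D_2(u)=D_1(u)-D_1(0)e^{iAu}$$
satisfies the same two bounds. Put $v=1-1/L$. Using the second bound for $u^2\le4L$ and the first for $u^2>4L$, we find
$$\int|D_2(u+iy)|^2e^{-vu^2}du\le\frac{L^C}n,\qquad|y|\le L^{-1/2}. \tag{14}$$

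The real signed measure $m=f_1(x)\,dx-D_1(0)\delta_A$ is carried by $\{|x|\ge A\}$. Since $D_2=\hat m+n^{-\gamma}(\Pi+\frac1{2L})$ and $D_2(0)=0$, we have
$$m(\mathbb R)=n^{-\gamma}\Big(1-\frac1{2L}\Big),\qquad D_2(u)=\int(e^{iux}-1)\,m(dx)+n^{-\gamma}\big(iu+\tfrac12u^2\big). \tag{15}$$

*Step 2: the two models.* Let $\varepsilon=L^{-C_0}$, where $C_0\ge1$ will be taken large. The exponents $C$ below do not depend on $C_0$. Fix interior points $b_0$ of $\Theta$ and $\lambda'$ of $\Lambda$. Let $m=m^+-m^-$ be the Jordan decomposition, and define
$$\nu_*(dx)=\varepsilon e^{-|x|/\sqrt L}\mathbf 1_{\{|x|\ge A\}}dx,$$
$$\nu_0=\lambda'\Delta\,\delta_A+\nu_*+\varepsilon^2m^-,\qquad\nu_1=\lambda'\Delta\,\delta_A+\nu_*+\varepsilon^2m^+,$$
$$\beta_0=b_0\sqrt\Delta/\bar\sigma,\qquad\beta_1=\beta_0+\varepsilon^2n^{-\gamma},\qquad s_0^2=1,\qquad s_1^2=1-\varepsilon^2n^{-\gamma}.$$
Through (3), these quantities define two models $(\vartheta_i,F_i)$. By (15), their exponents satisfy $\psi_1-\psi_0=\varepsilon^2D_2$.

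By (13) and the bounds $\Delta\ge c/L$ and $A\ge1/\bar\sigma$,
$$\frac1\Delta\int(1+|x|/A)^p\,(\nu_*+\varepsilon^2|m|)(dx)\le\varepsilon L^C .$$
For $C_0$ large, it follows that $F_i\in\mathcal F_{n,p}$ and $\vartheta_i\in\mathcal P$. Moreover, each of the three coordinates of $\vartheta_1-\vartheta_0$ has absolute value at least $c\,\varepsilon^2n^{-\gamma}$. For the intensity, this follows from $\lambda_1-\lambda_0=\varepsilon^2m(\mathbb R)/\Delta$ and (15).

*Step 3: the models cannot be distinguished.* We apply Lemma 2.4 with the above $v$ and $\nu_*$. For $x\ge0$, the density of $\nu_**\nu_*$ at $x$ is at least
$$\varepsilon^2\int_{A+x}^\infty e^{-(2t-x)/\sqrt L}\,dt\ge c\,\varepsilon^2e^{-x/\sqrt L},$$
and this density is even. Keeping only the two-jump term in $q$, we get
$$q(x)\ge\tfrac12e^{-\nu_*(\mathbb R)}(G_v*\nu_**\nu_*)(x)\ge c\,\varepsilon^2e^{-|x|/\sqrt L}.$$

Let $y_0=1/(2\sqrt L)$. Since $\int e^{y_0|x|}\nu_*(dx)\le4\varepsilon\sqrt L\le1$, we have $|\hat q(u+iy)|\le Ce^{-vu^2/2}$ for $|y|\le y_0$. The function $\hat d=\varepsilon^2D_2\hat q$ is holomorphic in a neighbourhood of this strip and decays rapidly in it. Shifting the contour of integration, and then using Plancherel's identity and (14), we obtain
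$$\int\frac{d^2}q\le\frac C{\varepsilon^2}\int d(x)^2e^{2y_0|x|}dx\le\frac C{\varepsilon^2}\sum_\pm\int|\hat d(u\pm iy_0)|^2du\le\frac{\varepsilon^2L^C}n .$$
For $C_0$ large this is at most $1/n$. Lemma 2.4 now gives $\mathcal R_n(a,\mathcal F_{n,p})\ge cL^{-2C_0}n^{-\gamma}$ for each of the three parameters, which completes the proof of Theorem 1.2. $\square$

## 5. Proof of Theorem 1.3

Let $\tau_n\ge\tau_0\ge4$, so that $\Delta\ge c/L$, and set $J=\lceil2L/\log\tau_n\rceil$. Since $\tau_n\le\bar\sigma^2L$, we have $J/\log L\to\infty$.

Let $l_0,\dots,l_J$ be the Lagrange basis polynomials for the nodes $x_i=A(1+\eta i/J)$, $0\le i\le J$. For complex $|z|\le A$,
$$|l_i(z)|\le\frac{((2+\eta)A)^J}{(\eta A/J)^J\,i!\,(J-i)!}\le\binom Ji\Big(\frac{e(2+\eta)}\eta\Big)^J .$$
Define the signed measure
$$m=\sum_{i=0}^J\big(l_i(0)-l_i'(0)+\tfrac12l_i''(0)\big)\,\delta_{x_i}.$$
By Cauchy's estimates and $A\ge1/\bar\sigma$, we have $|m|(\mathbb R)\le C_1^J$ for a constant $C_1>1$.

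Interpolation is exact for polynomials of degree at most $J$. Hence the moments $m_j=\int x^j\,m(dx)$ satisfy $(m_0,m_1,m_2)=(1,-1,1)$ and $m_j=0$ for $3\le j\le J$. In other words,
$$\hat m(u)+\Pi(u)=\sum_{j>J}\frac{m_j(iu)^j}{j!}.$$

Let $\varepsilon=C_1^{-J}L^{-2}$. With $\lambda'$ and $\beta_0$ as in Section 4, set
$$\nu_0=\lambda'\Delta\,\delta_A+\varepsilon m^-,\quad\nu_1=\lambda'\Delta\,\delta_A+\varepsilon m^+,\quad\beta_1=\beta_0+\varepsilon,\quad s_0^2=1,\quad s_1^2=1-\varepsilon .$$
The resulting models belong to $\mathcal P\times\mathcal F^\eta$, and each of their three parameters differs by at least $c\,\varepsilon$. Their exponents satisfy $\psi_1-\psi_0=\varepsilon(\hat m+\Pi)$.

We apply Lemma 2.4 with $\nu_*=0$ and $v=\frac12$, so that $q=G_{1/2}$. Orthogonality of the Hermite polynomials and the inequality $j!\ge(j/e)^j$ give
$$\int\frac{d^2}q=\varepsilon^2\sum_{j>J}\frac{2^jm_j^2}{j!}\le\sum_{j>J}\Big(\frac{2e(1+\eta)^2A^2}J\Big)^j .$$
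Since $A^2/J\le\log\tau_n/(2\tau_n)$, the ratio of this geometric series is at most $\tau_n^{-1/2}\le\frac12$, provided $\tau_0$ is large enough in terms of $\eta$. The sum is then at most $\tau_n^{-J/2}\le1/n$.

Finally, Lemma 2.4 yields
$$\mathcal R_n(a,\mathcal F^\eta)\ge c\,C_1^{-J}L^{-2}\ge n^{-C/\log\tau_n},$$
which completes the proof of Theorem 1.3. $\square$
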